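\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the convergence of spectral value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Maran's claim that spectral value iteration converges for every discount factor $\alpha<1$ is false as stated. We give a counterexample with two states, and we prove a corrected theorem by comparison with one geometric series. With $N$ states and a basis of $K<N$ vectors, convergence is guaranteed exactly when $\alpha<2/(1+\sqrt N)$. The whole range $\alpha<1$ is recovered for a complete basis, for an invariant subspace, and for a doubly stochastic chain.
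\end{abstract}

\section{Introduction}

Liu, Chattopadhyay and Mitra \cite{Liu} evaluate a policy of an MDP with $N$ states by projecting value iteration on $K$ orthonormal vectors, the columns of a matrix $U$. They prove convergence for discount factors $\alpha<1/\sqrt N$. The main result of Maran \cite[Proposition 3.1]{Mar} claims convergence for every $\alpha\in[0,1)$. We take the algorithm and the earlier bound as they are reported in \cite{Mar}, where orthonormality is the only property of the basis that is used.

\emph{This claim cannot be proved at full strength, because it is false.} Its proof depends on the identity $\rho(U^TPU)=\rho(P)$ between spectral radii \cite[Proposition 2.2]{Mar}. The identity holds for a square orthogonal $U$, but it can fail when $K<N$, and the iteration can then diverge.

In this note we prove the claim for square $U$, and more generally whenever the span of the basis is invariant or the chain is doubly stochastic. With no assumption on the chain or the basis, we show that the exact range for $1\le K<N$ is
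$$\alpha\in\bigg[0,\frac{2}{1+\sqrt N}\bigg).$$
The convergence proof needs none of the steps of \cite{Mar} that concern spectral radii, limits of matrix powers or the splitting $\alpha=\sqrt\alpha\sqrt\alpha$.

Most of the ideas are known. Tsitsiklis and Van Roy \cite{TV96} showed that least-squares value iteration can diverge, and our examples adapt their two-state example. Lifting the iteration to $\R^N$ and estimating it in the maximum norm is the method of Gordon \cite{Gor} and of Szita and L\H{o}rincz \cite[Lemma 2.1]{SL}. The invariant case also follows from the spectral inclusion of Ghosh and Bellemare \cite[Theorem 4.1]{GB}. The doubly stochastic case is the argument of \cite{TV97} for a uniform stationary distribution. The constant $(1+\sqrt N)/2$ appears, as we recall, in \cite{GWW} as the largest numerical radius of a stochastic matrix; we do not use that result. What we add is the correction of \cite{Mar} and a short derivation of the exact range by means of a reflection.

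\section{Orthogonal projections}

We need one definition and one inequality.

\begin{defin}
For $x\in\R^N$ let $\|x\|_\infty=\max_i|x_i|$ and $\|x\|_2=\sqrt{x^Tx}$. Given $U\in\R^{N\times K}$ with $U^TU=I$, the orthogonal projection on the span of its columns is $\Pi:=UU^T$.
\end{defin}

Thus $\Pi^T=\Pi=\Pi^2$ and $\|\Pi x\|_2\le\|x\|_2$. The following bound is elementary, and we claim no priority for it.

\begin{prop}\label{proj}
For every $x\in\R^N$,
$$\|\Pi x\|_\infty\le\frac{1+\sqrt N}{2}\,\|x\|_\infty.$$
\end{prop}

\begin{proof}
The reflection $R=2\Pi-I$ satisfies $R^TR=I$, so
$$\|Rx\|_\infty\le\|Rx\|_2=\|x\|_2\le\sqrt N\,\|x\|_\infty.$$
Now apply the triangle inequality to $\Pi x=(x+Rx)/2$.
\end{proof}

\section{Convergence of spectral value iteration}

We keep the notation of \cite{Mar}, without the subscripts $\mu$ and $K$.
\begin{itemize}
\item $P\in\R^{N\times N}$ is the transition matrix of the policy. Its entries are nonnegative and its rows sum to one, so $\|Px\|_\infty\le\|x\|_\infty$. It is \emph{doubly stochastic} if its columns also sum to one.
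\item $U\in\R^{N\times K}$ has orthonormal columns, $E$ is their span, and $\Pi=UU^T$.
\item $c\in\R^N$ is the cost vector and $\alpha\in[0,1)$ is the discount factor.
\item $\one$ is the vector of ones and $e_1,\dots,e_N$ is the standard basis.
\item The iterates of the algorithm are
$$\tilde V^{(0)}=0,\qquad \tilde V^{(k+1)}=U^Tc+\alpha\,U^TPU\,\tilde V^{(k)}.$$
\end{itemize}

Put $W_k:=U\tilde V^{(k)}$. Since $\tilde V^{(k)}=U^TW_k$, one sequence converges if and only if the other does. Multiplying the recursion by $U$ gives $W_{k+1}=\Pi c+\alpha\Pi PW_k$, and hence
\begin{equation}\label{series}
W_k=\sum_{i=0}^{k-1}(\alpha\Pi P)^i\,\Pi c.
\end{equation}

\begin{thm}\label{main}
The algorithm converges for every $c$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\alpha<1$ and $PE\subseteq E$, which always holds if $K=N$;
\item $\alpha<1$ and $P$ is doubly stochastic;
\item $\alpha<2/(1+\sqrt N)$.
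\end{enumerate}
\end{thm}

\begin{proof}
All the terms of \eqref{series} lie in $E$. It suffices to find a norm and a constant $L$ with $\alpha L<1$ such that $\|\Pi Px\|\le L\|x\|$ for $x\in E$. Then the $i$-th term has norm at most $(\alpha L)^i\|\Pi c\|$, and the series converges absolutely.
\begin{enumerate}[(a)]
\item Here $\Pi Px=Px$, so the maximum norm works with $L=1$.
\item The Euclidean norm works with $L=1$, since by convexity of the square
$$\|\Pi Px\|_2^2\le\sum_i\Big(\sum_jP_{ij}x_j\Big)^2\le\sum_{i,j}P_{ij}x_j^2=\|x\|_2^2.$$
\item By Proposition \ref{proj}, the maximum norm works with $L=(1+\sqrt N)/2$.\qedhere
\end{enumerate}
\end{proof}

Formula \eqref{series} also detects divergence. If $0\ne c\in E$ and $\Pi Pc=\lambda c$ with $\lambda>0$, then
\begin{equation}\label{div}
W_k=\big(1+\alpha\lambda+\dots+(\alpha\lambda)^{k-1}\big)\,c,
\end{equation}
which is unbounded when $\alpha\ge1/\lambda$. For $K=1$ and $U=c/\|c\|_2$, the relation $\Pi Pc=\lambda c$ holds with $\lambda=c^TPc/c^Tc$.

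\begin{prop}\label{counter}
Propositions 2.2 and 3.1 of \cite{Mar} are false. The algorithm diverges for every $\alpha\in[20/21,1)$ when
$$P=\begin{pmatrix}1&0\\ 1/4&3/4\end{pmatrix},\qquad
c=\begin{pmatrix}2\\1\end{pmatrix},\qquad U=\frac{c}{\sqrt5}.$$
\end{prop}

\begin{proof}
We have $Pc=(2,5/4)^T$, so $\lambda=U^TPU=21/20$, while the eigenvalues of $P$ are $1$ and $3/4$. Divergence follows from \eqref{div}.
\end{proof}

The basis in this example is itself a spectral one. Indeed,
$$PP^T=\begin{pmatrix}1&1/4\\1/4&5/8\end{pmatrix}$$
has eigenvalues $9/8$ and $1/2$, and $PP^Tc=\frac98c$. So $U$ is the dominant eigenvector of $PP^T+t\,cc^T$ for every $t\ge0$. Nor is the absorbing state essential. Replace $P$ by a nearby stochastic matrix with positive entries, and let $U=c$ be the dominant unit eigenvector of the new $PP^T$. The dominant eigenvalue is simple, so by continuity we still have $\lambda>1$.

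Next we show that the range in (c) cannot be enlarged, and that the chains in (b) are the only ones for which the claim of \cite{Mar} holds for all bases and costs.

\begin{prop}\label{sharp}
\leavevmode
\begin{enumerate}[(i)]
\item For all $1\le K<N$ there are $P$, $U$ and $c$ for which the algorithm diverges whenever $\alpha\ge2/(1+\sqrt N)$.
\item If $P$ is not doubly stochastic, there are $U$, $c$ and $\alpha<1$ for which the algorithm diverges.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take
$$P=\one e_1^T,\qquad c=\one+\sqrt N\,e_1,\qquad z=\one-\sqrt N\,e_1.$$
Since $c^Tz=0$, there is a $K$-dimensional subspace $E$ with $c\in E\subseteq z^\perp$. Let the columns of $U$ be an orthonormal basis of it. From $\one=(c+z)/2$ we get $\Pi\one=c/2$. Therefore
$$\Pi Pc=(1+\sqrt N)\,\Pi\one=\frac{1+\sqrt N}{2}\,c,$$
and \eqref{div} applies.

(ii) The column sums of $P$ have average one, so some column $j$ has sum $s>1$. Take $c=\one+te_j$ with $0<t<s-1$, and $U=c/\|c\|_2$. Since $P\one=\one$,
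$$c^TPc-c^Tc=t(s-1)+t^2(P_{jj}-1)\ge t(s-1-t)>0.$$
Hence $\lambda>1$, and \eqref{div} gives divergence for $\alpha\in[1/\lambda,1)$.
\end{proof}

A particular pair $(P,U)$ may of course give convergence outside the three cases of Theorem \ref{main}. The argument of \cite{Mar} remains valid if $\rho(U^TPU)\le1$ is added as a hypothesis, and it is then the usual criterion for a Neumann series.

We close with the speed of convergence. With the norm and the constant $L$ from the proof of Theorem \ref{main}, the tail of \eqref{series} satisfies
$$\big\|W_k-\lim_m W_m\big\|\le\frac{(\alpha L)^k}{1-\alpha L}\,\|\Pi c\|.$$
In cases (a) and (b) the error is therefore $O(\alpha^k)$, as for ordinary value iteration. The general equality of the two speeds, asserted at the end of \cite{Mar}, does not hold. In the example of Proposition \ref{counter} with $0<\alpha<20/21$, formula \eqref{div} shows that the error is a positive constant times $(21\alpha/20)^k$.

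\end{document}
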